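# One-Step Recall with Exact Rejection Forces Simplex Memory at Large Error Radii

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simplex memory neural network recalls one pattern, in one step, from every input within Hamming distance $t$, and falls silent on all other inputs. Ma postulated that each memorized pattern has such a local network of its own. We prove that this organization is forced when $t$ is large. Consider $n$ synchronous threshold neurons with an arbitrary zero-diagonal weight matrix and no hidden units. Suppose that they recall a set of patterns, and the quiescent state, in one step from distance $t$, and that all other inputs decay to the quiescent state. If $t\ge C\sqrt{n\ln n}$, then every pattern owns more than $t$ neurons which are active in no other pattern and whose weights are nearly Hebbian. The order of this threshold is best possible. The capacity is $2^{n^{1-o(1)}}$ for $t$ slightly below $\log_2n$, is at most quasi-polynomial for $t>\log_2n$, and is $(1+o(1))n/2t$ for $\sqrt{n\ln n}\ll t\ll n$. If recall may take five steps, localization is no longer forced.

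**Keywords**—Simplex memory, Basin of attraction, Local representation, Memory capacity, Hebbian rule.

## 1. INTRODUCTION

Does a memory need neurons of its own? In the network of Hopfield (1982), all patterns share the same neurons. The opposite view, associated with Barlow (1972), assigns particular cells to particular percepts. Ma (1997) gave that view a dynamical form, the simplex memory neural network (SMNN). An SMNN holds a single pattern. It corrects any $t$ errors in one step, and it sends every other input to the quiescent state. Ma constructed such a network with Hebbian weights and took it as a hypothesis that each pattern is stored in a separate one.

This leaves open whether local storage is necessary. A network might give the same service for many overlapping patterns at once, and capacity theory gives reasons to expect so. The outer-product rule stores of order $n/\log n$ random patterns (McEliece et al., 1987), and unrestricted weights stabilize about $2n$ (Cover, 1965; Wu et al., 2004). Hillar and Tran (2018) store $2^{\Theta(\sqrt n)}$ structured patterns and correct $\Theta(\sqrt n)$ arbitrary errors in one step. With hidden neurons, Chaudhuri and Fiete (2017) obtain exponentially many robust states. These results do not require unfamiliar inputs to be rejected. The need to tell recall from confusion was stressed by Parisi (1986). Designs with one cell per pattern (Lippmann, 1987; Baum et al., 1988) show that local storage works, but we know of no earlier theorem showing that rejection makes it necessary.

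The purpose of this article is to prove such a theorem. We keep the behavior of the SMNN, namely one-step recall, a quiescent state as robust as the patterns, and rejection of everything else. We allow any patterns and any zero-diagonal weights. The largest number $M(n,t)$ of patterns then behaves as follows.

| Radius | Capacity $M(n,t)$ |
|---|---|
| $1\le t\le\log_2n-5\log_2\log_2n$ | $2^{n^{1-o(1)}}$ |
| $t>\log_2n$ | at most $(2n)^{\log_2 2n}$ |
| $(\ln n)^{\omega(1)}\le t\le n^{o(1)}$ | $n^{(1+o(1))\ln n/\ln t}$ |
| $t=n^\gamma$, $0<\gamma<1$ | $n^{1/\gamma+O(1)}$ |
| $\sqrt{n\ln n}\ll t\ll n$ | $(1+o(1))\,n/2t$ |

In the last range every pattern must own a group of nearly Hebbian neurons, and disjoint SMNNs are asymptotically optimal. Localization persists if a gap of up to about $t^2/64n$ is allowed between acceptance and rejection. We also show that the one-step hypothesis cannot be removed.

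## 2. THE MATHEMATICAL MODEL

A network $(W,\theta)$ has $n$ neurons, a real zero-diagonal matrix $W$ and a real threshold vector $\theta$. Symmetry is not assumed. The synchronous evolution function $F$ on $\{0,1\}^n$ is given by

$$F_i(X)=1\iff H_i(X):=\sum_j w_{ij}x_j-\theta_i\ge0. \tag{1}$$

We identify a state with its set of active neurons. We write $O$ for the zero state, $d$ for the Hamming distance, $R_t(U)$ for the ball of radius $t$ about $U$, and $U\oplus e$ for $U$ with the coordinates in $e$ reversed. The stable state reached from $X$, if there is one, is $E(X)$. Throughout, $\mathcal U$ is a nonempty set of nonzero patterns, $t\ge1$ is an integer, and $s=t+1$.

**DEFINITION 1.** The network is an *exact memory* of $\mathcal U$ with radius $t$ if $E(X)=U$ whenever $U\in\mathcal U$ and $X\in R_t(U)$, and $E(X)=O$ for all other $X$.

**DEFINITION 2.** Recall is *direct* if $F(X)=U$ for all $U\in\mathcal U\cup\{O\}$ and $X\in R_t(U)$. The largest $|\mathcal U|$ in a direct exact memory is denoted by $M(n,t)$.

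The network constructed by Ma is a direct exact memory of one pattern. Our restrictions will hold for a wider class.

**DEFINITION 3.** For $t<T\le n$, a *$(t,T)$-memory* is a network with direct recall in which no trajectory starting at distance $T$ from a pattern $U\in\mathcal U$ reaches $U$.

Every direct exact memory is a $(t,t+1)$-memory. Under direct recall, distinct members of $\mathcal U\cup\{O\}$ are at distance at least $2t+1$. In particular $t<n/2$.

**DEFINITION 4.** A neuron is *private* to $U$ if it is active in $U$ and in no other member of $\mathcal U$.

When analyzing a given network, we lower the thresholds slightly so that $F$ is unchanged and no $H_i(X)$ is zero. Fix $U$ and put $\xi_j=2u_j-1$. We say that neuron $i$ *errs at* $e$ if $F_i(U\oplus e)\ne u_i$. By eqn (1), this happens exactly when

$$a(e):=\sum_{j\in e}a_j>b,\qquad\text{where } a_j=\xi_i\xi_jw_{ij},\quad b=\xi_iH_i(U). \tag{2}$$

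Direct recall gives $a(e)\le b$ for all $|e|\le t$.

## 3. THE LOCALIZATION OF MEMORY

**THEOREM 1.** *Consider a $(t,t+g)$-memory of $\mathcal U$. Put $\lambda=g+2\ln n$ and suppose that $t^2\ge64n\lambda$. Then every $U\in\mathcal U$ has at least $t+1$ private neurons $i$ for each of which there is $\alpha_i>0$ with*

$$\sum_{j}\min\Big\{1,\ \Big|\frac{w_{ij}}{\alpha_i}-(2u_j-1)\Big|\Big\}\le\frac{6n\lambda}{t}. \tag{3}$$

*If $g=1$, then every $U\in\mathcal U$ has at least $2t-64n\lambda/t$ private neurons.*

In an SMNN, an active neuron has weights $w_{ij}=2u_j-1$ for $j\ne i$. Thus eqn (3) says that these neurons are close to those of Ma's network.

The proof rests on a fact about one neuron. If it tolerates every error set of one size and detects a noticeable share of slightly larger ones, it must count almost all errors equally. It then cannot tolerate a second ball. Separating the largest coefficients from a bounded remainder, as we do, is a familiar device for Rademacher sums (Montgomery-Smith, 1990).

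**LEMMA 1.** *Let $1\le r\le t$ and $g\ge1$ be integers, and let $J$ be a set with $\frac43(r+g)\le|J|\le n$. Put $\lambda=g+2\ln n$ and assume $rt\ge64n\lambda$. Let $a\in\mathbb R^J$ and $b\in\mathbb R$ satisfy:*

*(i) $a(e)\le b$ for all $e\subseteq J$ with $|e|\le r$;*

*(ii) $a(e)>b$ for at least a fraction $n^{-2}$ of the $(r+g)$-subsets of $J$.*

*Then the $r$-th largest entry $\alpha$ of $a$ is positive, and*

$$\sum_{j\in J}\min\{1,|a_j/\alpha-1|\}\le 2n\lambda/r+8\lambda. \tag{4}$$

*Moreover, every $D\subseteq J$ with $|D|\ge r+t$ is within distance $t$ of a set $e'\subseteq J$ with $a(e')>b$.*

*Proof.* If $\alpha\le0$, there are fewer than $r$ positive entries. Their sum is at most $b$ by (i), which contradicts (ii). So we may scale to $\alpha=1$.

Put $\varepsilon_j=(a_j-1)_+$ and $\delta_j=(1-a_j)_+$. Applying (i) to the $r$ largest entries gives $b\ge r+\varepsilon(J)$. A set $e$ as in (ii) has $b<a(e)=r+g+\varepsilon(e)-\delta(e)$. Hence

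$$\delta(e)+\varepsilon(J\setminus e)<g\qquad\text{and}\qquad b<r+g+\varepsilon(J). \tag{5}$$

Let $c\in\mathbb R^J$ be nonnegative and let $f$ be a uniformly random $k$-subset of $J$. By Maclaurin's inequality and the bound $1-\exp(-x)\ge\frac12\min\{x,1\}$,

$$\mathbb E\exp(-c(f))\le\Big(\frac1{|J|}\sum_j\exp(-c_j)\Big)^k\le\exp\Big(-\frac{k}{2|J|}\sum_j\min\{c_j,1\}\Big).$$

If $c(f)<g$ with probability at least $n^{-2}$, the left side is at least $\exp(-\lambda)$. In that case $\sum_j\min\{c_j,1\}\le2|J|\lambda/k$.

By eqn (5), this applies to $\delta$ with $k=r+g$, and to $\varepsilon$ with $k=|J|-r-g\ge|J|/4$. We obtain

$$\sum_j\min\{\delta_j,1\}\le2n\lambda/r,\qquad\sum_j\min\{\varepsilon_j,1\}\le8\lambda, \tag{6}$$

which gives eqn (4).

Now let $K=\{j:\delta_j>1/4\}$ and $I=\{j:\varepsilon_j>1\}$. Since $r\le n$, we have $\lambda\le t/64$. By eqn (6), $|K|\le8n\lambda/r\le t/8$ and $|I|\le t/8$. So $e'=(D\setminus K)\cup I$ is within distance $t$ of $D$. Using $r\le t$,

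$$a(e')\ge\tfrac34\big(r+\tfrac78t\big)+\varepsilon(I)\ge r+\tfrac{13}{32}t+\varepsilon(I).$$

On the other hand, eqns (5) and (6) give

$$b<r+g+8\lambda+\varepsilon(I)\le r+\tfrac9{64}t+\varepsilon(I).$$

Thus $a(e')>b$. □

*Proof of Theorem 1.* Fix $U$. Suppose neuron $i$ is not private to $U$. Then some $V\ne U$ in $\mathcal U\cup\{O\}$ has $v_i=u_i$; when $u_i=0$, take $V=O$. The set $D$ on which $U$ and $V$ differ has at least $2t+1$ elements, and direct recall of $V$ gives

$$a(e')\le b\quad\text{for every $e'$ within distance $t$ of $D$.} \tag{7}$$

At least $t+1$ neurons err at every $(t+g)$-set $e$. Otherwise $F(U\oplus e)\in R_t(U)$, and the trajectory reaches $U$. Let $p_i$ be the probability that $i$ errs at a uniformly random $(t+g)$-set. Then $\sum_ip_i\ge t+1$, and the terms smaller than $n^{-2}$ add up to less than 1. So at least $t+1$ neurons have $p_i\ge n^{-2}$.

Since $t+g\le t+t/64\le3n/4$, Lemma 1 applies to each of them with $J=\{1,\dots,n\}$ and $r=t$. Its last assertion contradicts eqn (7), so these neurons are private. In particular $\xi_i=1$. Now eqn (3) follows from eqn (4), because $8\le4n/t$.

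Next let $g=1$ and $r=\lceil64n\lambda/t\rceil\le t$. Choose a set $e_0$ of $t-r$ private neurons of $U$, and let $J$ be its complement. Consider the error set $e_0\cup e$, where $e$ is a random $(r+1)$-subset of $J$. Again at least $t+1$ neurons err. We exclude two kinds of neurons.

(1) A neuron $i\in e_0$ never errs. Indeed $w_{ii}=0$, so it sees only $t$ errors.

(2) A neuron that is not private errs with probability less than $n^{-2}$. Its set $D$ contains $e_0$, and $|J|\ge|D\setminus e_0|\ge t+r+1\ge\frac43(r+1)$. If the probability were at least $n^{-2}$, Lemma 1 with threshold $b-a(e_0)$ and set $D\setminus e_0$ would contradict eqn (7).

Hence there are at least $t+1$ private neurons outside $e_0$. The total is at least $2t+1-r\ge2t-64n\lambda/t$. □

We now show that about $2t$ private neurons also suffice, and that the scale $\sqrt{n\ln n}$ cannot be lowered.

**THEOREM 2.** *(a) If every $U\in\mathcal U$ has at least $2t+3$ private neurons, then $\mathcal U$ has a direct exact memory with radius $t$.*

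*(b) There is $c>0$ such that, for all large $n$ and $\ln^2n\le t\le c\sqrt{n\ln n}$, some direct exact memory with radius $t$ stores a pattern that has no private neuron.*

*Proof.* Let $d_i$ be the Hamming distance with coordinate $i$ ignored. The active neurons of Ma's network obey the rule

$$F_i(X)=1\iff d_i(X,U)\le t. \tag{8}$$

Suppose that a set $P\subseteq U$ of at least $2t+3$ neurons obeys eqn (8). If $d(X,U)=t+1$, at least $t+2$ of them see all the errors and become silent. If $d(X,U)\ge t+2$, all of them become silent. So from any $X\notin R_t(U)$, the set $P$ is silent from time 2 on, whatever the other neurons do.

(a) Let the set $P_U$ of private neurons of each $U$ obey eqn (8). Let any other neuron $i$ fire exactly when $\sum_{U\ni i}|X\cap P_U|\ge t+1$.

A state in $R_t(U)$ has more than $t$ active neurons in $P_U$ and at most $t$ in all other private sets together. It is at distance at least $t+3$ from every other pattern. So it maps to $U$. In the same way $R_t(O)$ maps to $O$. From a state outside the balls about the patterns, all private neurons are silent from time 2, and the whole network is silent from time 3.

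(b) Put $L=\lfloor n/600\rfloor$ and $Q=24L$. Take disjoint sets $Y_1,\dots,Y_{24}$ of size $L$ and $P_1,\dots,P_{24}$ of size $Q$. The remaining neurons never fire. The patterns are $U=\bigcup_\nu Y_\nu$ and $V^\nu=Y_\nu\cup P_\nu$, so $U$ has no private neuron.

For each $i\in Y_\nu$, choose independently a uniformly random set $G_i\subseteq P_\nu$ of size $4t$. With probability tending to 1, the following hold for every $\nu$.

- Each coordinate of $P_\nu$ lies in at most $t/3$ of the sets $G_i$.
- Each set of at most $2t+3$ coordinates is disjoint from $G_i$ for at least $3t+5$ indices $i\in Y_\nu$.

For the first, the mean is $t/6$, so Chernoff's bound gives failure probability at most $n\exp(-t/18)$. For the second, $G_i$ avoids a given set with probability at least $\exp(-O(t^2/n))\ge n^{-1/4}$ when $c$ is small. The failure probability is therefore at most $24(n+1)^{2t+3}\exp(-Ln^{-1/4}/8)$.

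Fix such a choice. Let $P_\nu$ obey eqn (8) for $V^\nu$. Put $\Gamma=3Q/4t$, and let $i\in Y_\nu$ fire exactly when

$$h_i(X):=d_i(X,U)-\Gamma|X\cap G_i|\le t.$$

On $R_t(U)$ we have $h_i\le t$. On $R_t(V^\nu)$ we have $h_i\le2Q+t-3t\Gamma<t$. On $R_t(O)$ and the other balls we have $h_i\ge Q-t-1-t\Gamma>t$. So recall is direct.

Let $X=U\oplus e$ with $|e|>t$. Note that $X\cap G_i=e\cap G_i$.

(1) The case $|e|\le2t+3$. At least $t+2$ neurons $i\in Y_1\setminus e$ have $G_i\cap e=\emptyset$. They have $h_i=|e|$ and become silent.

(2) The case $|e|\ge2t+4$. Choose $\nu$ with $|e\cap P_\nu|\le|e|/24$. The mean of $\Gamma|e\cap G_i|$ over $i\in Y_\nu$ is at most $\Gamma(t/3)|e|/24L=|e|/4$. So at least $L/2$ of these neurons have $h_i\ge|e|/2-1>t$ and become silent.

Thus no trajectory enters $R_t(U)$ from outside. If $X$ lies outside all 25 balls, every $P_\nu$ is silent from time 2. From then on the neurons of $U$ obey eqn (8), and the state is $O$ from time 4. □

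## 4. THE MEMORY CAPACITY

**THEOREM 3.** *For all sufficiently large $n$ and $1\le t\le(n-3)/2$, the following hold.*

*(a) If $t\le\log_2n-5\log_2\log_2n$, then $\log_2M(n,t)\ge n/(640s^5)$.*

*(b) If $t>\log_2n$, then $M(n,t)\le(2n)^\kappa$, where*

$$\kappa=\frac{\ln2n}{\ln\max\{2,\ s/\ln2n\}}.$$

*(c) If $t\ge\ln n$, then $M(n,t)\ge n^{(\ln n/\ln8s)-12}$.*

*(d) If $t^2\ge64n\lambda$ with $\lambda=1+2\ln n$, then*

$$\Big\lfloor\frac n{2t+3}\Big\rfloor\le M(n,t)\le\frac n{2t-64n\lambda/t}.$$

These bounds give the table in Section 1. They also give $M(n,t)>n$ for $t<\ln^2n$, in which case some pattern has no private neuron. So localization can fail at every $t\le c\sqrt{n\ln n}$.

Part (d) follows from Theorem 1 and from Theorem 2(a) applied to disjoint patterns. For (b) we adapt the halving method of query learning (Littlestone, 1988; Hegedűs, 1995).

*Proof of (b).* Let $\mathcal S$ consist of the sign vectors of the rows of $W$ and their negatives, with zero given the sign $+1$. Then $|\mathcal S|\le2n$.

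For each pattern and each $s$-set $e$, some neuron errs at $e$. Since $a(e\setminus\{j\})\le b<a(e)$, this neuron has $a_j>0$ for all $j\in e$. By eqn (2), *the vector $\xi$ agrees on any $s$ coordinates with some member of $\mathcal S$.*

Put $\eta=\min\{1/2,(\ln2n)/s\}$. Then $2n(1-\eta)^s<1$, $\eta^\kappa=1/2n$ and $\kappa\ge1$. Given $\xi$, start with $\mathcal V=\mathcal S$ and repeat the following round.

(1) If at some coordinate each sign is taken by at least $\eta|\mathcal V|$ members of $\mathcal V$, select the first such coordinate.

(2) Otherwise each coordinate has a strict majority sign. If $\xi$ is the majority vector, stop and output it. If not, select a coordinate where $\xi$ differs from it.

After a selection, keep only the members of $\mathcal V$ that agree with $\xi$ at that coordinate.

Each selection multiplies $|\mathcal V|$ by at most $1-\eta$. After $s$ selections $\mathcal V$ would be empty, contrary to the agreement property. Hence the procedure outputs $\xi$, and $\mathcal V$ is nonempty throughout.

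We claim that runs passing through a given set $\mathcal V$ have at most $|\mathcal V|^\kappa$ different outputs. This is clear for $|\mathcal V|=1$. Let $|\mathcal V|\ge2$ and use induction. In case (1), $\mathcal V$ splits into two fixed nonempty parts, and the claim follows from $\kappa\ge1$. In case (2), there is one immediate output, and there are at most $n$ successor sets, each of size less than $\eta|\mathcal V|$. The number of outputs is at most

$$1+n(\eta|\mathcal V|)^\kappa=1+\tfrac12|\mathcal V|^\kappa\le|\mathcal V|^\kappa.$$

Taking $\mathcal V=\mathcal S$ proves (b). □

Parts (a) and (c) use a common construction. Suppose $n\ge640s^5$, and put $\Delta=2s^2$. Let $L$ be the power of two with $2\Delta^2\le L<4\Delta^2$, and let $k$ be the largest power of two not exceeding $n/20s$. Divide $k$ coordinates into

$$q=k/L\ge n/(640s^5)$$

*cells* of size $L$. Let $\mathcal C_0\subseteq\{0,1\}^k$ be the set of words that are constant on every cell.

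**LEMMA 2.** *Let $\emptyset\ne\mathcal C\subseteq\mathcal C_0$ and $B\ge0$. Let $\Phi$ be a family of affine functions on $\{0,1\}^k$ such that:*

*(i) $\varphi(y)\le d(y,\mathcal C)$ for all $\varphi\in\Phi$ whenever $d(y,\mathcal C)\le t$;*

*(ii) $\varphi(y)\ge-B$ for all $\varphi\in\Phi$ whenever $|y|\le t$;*

*(iii) $\max_{\varphi\in\Phi}\varphi(y)\ge\min\{d(y,\mathcal C),s\}$ for every $y$.*

*If $n\ge k+2s|\Phi|+B+L$, then $M(n,t)\ge|\mathcal C|$.*

*Proof.* Use $k$ data neurons, with state $y$, and call the others *monitors*. Assign each $\varphi\in\Phi$ to $2s$ monitors. Assign the zero function to the set $Z$ of remaining monitors, so that $|Z|\ge B+L$. The patterns are the words of $\mathcal C$ with all monitors active.

Let $m$ be the number of silent monitors, $m_i$ the number of those other than $i$, and $m_Z$ the number of those in $Z$. A monitor $i$ with function $\varphi$ fires exactly when $\varphi(y)+m_i\le t$. A data neuron fires exactly when its cell has at least $L/2+m_Z$ other active neurons.

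By (i) and $L\ge2t+3$, each ball about a pattern maps to its center. On $R_t(O)$ no data neuron fires. No monitor fires there either, since (ii) gives $\varphi(y)+m_i\ge L-t-1>t$. So recall is direct.

Call a state *alarming* if $m\ge s$, or if $\varphi(y)+m\ge s$ for some $\varphi\in\Phi$. An alarming state is followed by one with $m\ge t+2$. Indeed, if $m\le t$, at least $t+2$ monitors with the function $\varphi$ are active, and these become silent. If $m=s$, the active members of $Z$ become silent. If $m\ge t+2$, all of $Z$ becomes silent.

Thus, from an alarming state, $Z$ is silent from time 2, the data from time 3, and all monitors from time 4. By (iii), every state outside the balls about the patterns is alarming. □

*Proof of (a) and (c).* Index the cells by $\mathbb F_2^{\log_2q}$ and the positions within a cell by $\mathbb F_2^{\log_2L}$. Let $\Phi_0$ consist of the functions $\pm\chi\cdot y$, where $\chi$ ranges over the Walsh characters that sum to zero on every cell. Then $|\Phi_0|\le2k$. These functions vanish on $\mathcal C_0$ and have coefficients $\pm1$, so they satisfy (i), and (ii) with $B=t$.

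If the cells of $y$ contain $v_1,\dots,v_q$ ones, Parseval's identity gives

$$\sum_\chi(\chi\cdot y)^2=k\sum_l\frac{v_l(L-v_l)}L\ge\frac k2\,d(y,\mathcal C_0).$$

Therefore

$$d(y,\mathcal C_0)\ge\Delta\ \Longrightarrow\ \max_{\varphi\in\Phi_0}\varphi(y)\ge s. \tag{9}$$

It remains to secure (iii) when the nearest word $c\in\mathcal C_0$ is at distance $d<\Delta$ from $y$. We add random functions. If one sample serves each of $N$ requirements with probability at least $p$, then some choice of $\lfloor p^{-1}\ln N\rfloor+1$ samples serves them all.

(a) Take $\mathcal C=\mathcal C_0$. Choose a random nonzero position $h$, and pair the positions $\beta$ and $\beta+h$ in every cell. Give the two members of each pair the coefficients $+1$ and $-1$, in an independent random order. The resulting linear function $\varphi$ satisfies (i), and (ii) with $B=t$.

Since $L\ge2\Delta^2$, with probability at least $1/2$ no two of the $d$ errors are paired. In that event $\varphi(y)$ is a sum of $d$ independent signs, which is at least $\min\{d,s\}$ with probability at least $2^{-s-1}$.

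The value $\varphi(y)$ depends only on $y-c$, which has at most $(2k+1)^\Delta$ possibilities. So $O(2^ss^2\ln n)$ functions suffice. They need $O(2^ss^3\ln n)=o(n)$ monitors. The data and $\Phi_0$ need at most $5sk\le n/4$ neurons. Lemma 2 gives $M(n,t)\ge2^q$.

(c) Put $x=\ln n/\ln8s$ and $r=\lfloor x\rfloor-5$. If $x<6$, the assertion follows from $M(n,t)\ge1$. Otherwise $n\ge(8s)^6$ and $1\le r\le s\le q$. Let $\mathcal C$ be the set of words of $\mathcal C_0$ with exactly $r$ active cells.

Add the two functions $\pm(|y|-rL)$ to $\Phi_0$. They satisfy (i). They give (iii) when $c\notin\mathcal C$, because $L-\Delta\ge s$.

For $c\in\mathcal C$ we use a random selection like that for cover-free families (the superimposed codes of Kautz & Singleton, 1964). Select each cell independently with probability $1/8s$, and let $A$ be the union of the selected cells. In each other cell choose $s$ random coordinates, and let $G$ be the set of all these. Define

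$$\varphi(y)=rL-|y\cap A|+|y\setminus(A\cup G)|-2k|y\cap G|. \tag{10}$$

To check (i), let $y$ be within distance $t$ of $c\in\mathcal C$. If all active cells of $c$ are selected, then $\varphi(c)=0$ and each error raises $\varphi$ by at most 1. If some active cell is not selected, then $y$ meets $G$, so $\varphi(y)\le0$. All our functions satisfy (ii) with $B=2kt$.

For (iii) we may assume $1\le d<\Delta$. With probability $(8s)^{-r}$ all active cells of $c$ are selected. Condition on this event, and let $v$ count the errors in selected inactive cells. By Markov's inequality, $v\ge d/2s$ has probability at most $1/4$. The probability that some error lies in $G$ is at most $\Delta s/L\le1/4$.

If neither event occurs, then $\varphi(y)=d-2v$. For $d\le2s$ this equals $d$, since $v<1$. For $d>2s$ it exceeds $d(1-1/s)\ge s$. So one sample serves $y$ with probability at least $\frac12(8s)^{-r}$.

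There are at most $(k+1)^{r+\Delta}$ such words $y$. The functions (10) therefore need $O((8s)^rs^3\ln n)=O(n/s)$ monitors. Also $k+2s|\Phi_0|+B\le7n/20$ and $L=o(n)$. Lemma 2 gives

$$M(n,t)\ge\binom qr\ge\Big(\frac n{(8s)^6}\Big)^{x-6}\ge n^{x-12}.\qquad\square$$

The loss of capacity does not depend on rejecting at distance exactly $t+1$.

**THEOREM 4.** *(a) There is an absolute constant $C$ such that every $(t,T)$-memory with $T<t^2/(8\ln2n^2)$ satisfies*

$$\ln|\mathcal U|\le C\,(T/t)^2\ln^3n.$$

*(b) If $n\ge640s^5$ and $2s^2+s\le T\le n$, there is a $(t,T)$-memory with $\log_2|\mathcal U|\ge n/(640s^5)$.*

*Proof.* (a) We use the inequality of Hoeffding (1963): a sum of $k$ samples from a population in $[-1,1]$, drawn with or without replacement, exceeds its mean by $z$ with probability at most $\exp(-z^2/2k)$.

Divide a row of $W$ by the absolute value of one of its nonzero entries, clip the entries to $[-1,1]$, and multiply by $\pm1$. Let $\mathcal V$ be the set of all vectors so obtained. Then $|\mathcal V|\le2n^2$.

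Fix a pattern $U$ and suppose that a neuron errs at a set $e$. As in Lemma 1, the $t$-th largest $a_j$ is a positive number $\alpha$, and

$$\sum_{j\in e}\min\{a_j,\alpha\}>b-\sum_j(a_j-\alpha)_+\ge t\alpha.$$

Hence some $v\in\mathcal V$ has $\sum_{j\in e}v_j\xi_j>t$.

Put $\gamma=t/2T$. Let another pattern $U'$, with sign vector $\xi'$, differ from $U$ on $D$. We claim that some $v\in\mathcal V$ satisfies

$$v\cdot(\xi-\xi')=2\sum_{j\in D}v_j\xi_j\ge2\gamma\,d(U,U'). \tag{11}$$

If $|D|\le T$, this holds because some neuron errs at $D$. Suppose that $|D|>T$ and that eqn (11) fails for all $v$. For a random $T$-subset $e$ of $D$, each sum $\sum_{j\in e}v_j\xi_j$ has mean less than $t/2$. It exceeds $t$ with probability at most $\exp(-t^2/8T)<1/2n^2$. So there is a $T$-set at which no neuron errs, contrary to Definition 3.

We finish with Maurey's sampling method (Pisier, 1981). Take a set of patterns of diameter at most $R$, and fix a member $U^0$ with sign vector $\xi^0$. For any other member $U$, let $D_U$ be the set where it differs from $U^0$. Put $k=\lceil32\gamma^{-2}\ln5n^2\rceil$. Hoeffding's inequality gives a list $j_1,\dots,j_k\in D_U$ with

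$$\Big|\frac{|D_U|}k\sum_{l}v_{j_l}\xi^0_{j_l}-\sum_{j\in D_U}v_j\xi_j^0\Big|\le\frac{\gamma R}4\quad\text{for all }v\in\mathcal V.$$

Two patterns with the same list and the same $|D_U|$ have $|v\cdot(\xi-\xi')|\le\gamma R$ for all $v$. By eqn (11) they are within distance $R/2$. So the set splits into at most $n^{k+2}$ classes of diameter at most $R/2$.

Starting from $R=n$, after $\lceil\log_2n\rceil$ such splittings every class is a single pattern. This gives the bound.

(b) Use the network of Lemma 2 with $\mathcal C=\mathcal C_0$ and $\Phi=\Phi_0$. Its recall is direct, since that needed only (i) and (ii).

Take a state at distance $T\ge\Delta+s$ from the pattern with data word $c$. If the state is alarming, it decays to $O$. Otherwise $m\le t$, and by eqn (9) the data are at distance less than $\Delta$ from some $c'\in\mathcal C_0$. Necessarily $c'\ne c$. The data become $c'$ in one step and remain so unless an alarming state occurs. In either case the given pattern is never reached. □

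## 5. OTHER MODES OF RECALL

We first show that a few extra steps allow an exact memory to be fully distributed. The network below moves errors to where they can be counted, without changing their number.

**THEOREM 5.** *If $q\ge2$ and $n\ge(7q+9)s$, there is an exact memory of $2^q$ patterns with radius $t$ in which no pattern has a private neuron and every pattern is recalled from its ball within five steps.*

*Proof.* There are $q$ blocks. Each has two data registers $A=(a_l,a_l')_{l\le s}$ and $B=(b_l,b_l')_{l\le s}$. All other neurons are monitors. Each block has $2s$ *receivers* and $s$ *guards*. In addition there are $s$ *counters* $c_l$, $2s$ *holders* $z_l^\pm$, and a *core* formed by the remaining neurons, of which there are at least $6s$.

In a pattern, all monitors are active and the $4s$ data neurons of each block have a common value. Since $q\ge2$, no neuron is private.

Call a silent monitor a *token*. Let $m$ be the number of tokens and $m_0$ the number in the core. List the differences of consecutive data neurons within the blocks, and let $\Lambda$ be their sum with weights $1,3,3^2,\dots$. This integer vanishes exactly when every block is constant. The update rules are as follows.

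- $a_l$ fires iff $|B|\ge l$, and $a_l'$ fires iff $|B|\ge2s+1-l$.
- $b_l$ and $b_l'$ fire iff $4s(a_l+a_l'-1)+|A|-m_0\ge s$.
- The two receivers of index $l$ are silent iff $\pm(a_l-a_l')+m_0/s\ge1$, respectively.
- A guard is silent iff $|A|-|B|+m_0\ge s$.
- $c_l$ is silent iff there are at least $l$ tokens outside the counters.
- $z_l^\pm$ is silent iff $c_l$ is silent and $\pm\Lambda+m_0/s\ge1$.
- A core neuron is silent iff at least $s$ other monitors are silent.

These are threshold rules without self-connections. For the holders, give $c_l$ a sufficiently large weight.

If $m\ge s$, the core is permanently silent after two steps. Then $m_0\ge6s$, which silences $B$, the receivers, the guards and the counters. Next $A$ becomes silent, and then the holders. The network reaches $O$.

If $m\le t$, one step has the following effects.

- The new $A$ has as many ones as the old $B$.
- An equal pair $(a_l,a_l')$ is copied into $B$ and produces no receiver token.
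- An unequal pair, which holds one error relative to any pattern, produces exactly one receiver token.
- Tokens outside the counters produce equally many counter tokens.
- A counter token produces one holder token if $\Lambda\ne0$, and none if $\Lambda=0$.
- The core receives no token.

Consequently, when $m\le t$ and $\Lambda\ne0$, the distance to no pattern decreases. When $X\in R_t(U)$, the guards receive no token and every unequal pair gives $B$ the correct value. So in that case $d(F(X),U)\le d(X,U)$.

Suppose that $m\le t$ at all times. From time 1 on, $m_0=0$ and each $A$ is sorted: it has no pair $(1,1)$ if $|A|<s$, and no pair $(0,0)$ if $|A|\ge s$. Hence each $B$ has equal entries from time 2 on, and each $A$ from time 3 on.

(1) The case $X\in R_t(U)$. The trajectory stays in the ball, so the data are correct from time 3. At time 4 only the counters can carry tokens, and at time 5 the state is $U$.

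(2) The case of $X$ outside all balls. Suppose that $m\le t$ forever. A state with $m\le t$ outside the balls has $\Lambda\ne0$, so the trajectory never enters a ball. At time 3, some block therefore has one register full and the other empty. The two exchange their values at each step, so within two steps its guards carry $s$ tokens. This is a contradiction. Hence $m\ge s$ at some time, and $E(X)=O$. □

In asynchronous operation, exact basins allow almost no sharing, however long recall takes.

**THEOREM 6.** *Let neurons be updated one at a time, and allow a nonzero diagonal. Suppose that $R_t(U)$ and $R_t(V)$ are disjoint, and that each is exactly the set of states from which its center can be reached by some sequence of updates. Then $V$ is the complement of $U$.*

*Proof.* Suppose $u_i=v_i$ for some $i$. A path from $U\oplus\{i\}$ to $U$ stays in $R_t(U)$. Somewhere on it neuron $i$ is corrected. In the notation of eqn (2), there is thus a set $e\ni i$ with $|e|\le t$ and $a(e)\le b$.

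If $t$ indices $j\ne i$ had $a_j\le0$, we could enlarge $e$ to size $t+1$ while keeping $a(e)\le b$. Updating $i$ would then enter $R_t(U)$ from outside, which is impossible. So there are at most $t-1$ such indices for $U$, and likewise for $V$.

Where $U$ and $V$ differ, their coefficients $a_j$ are negatives of each other. Hence $d(U,V)\le2t-2$, contradicting disjointness. □

## 6. THE BIOLOGICAL DISCUSSION

### A. Local Storage and Hebbian Synapses

In the SMNN model, local storage is a hypothesis and the weights come from a Hebbian learning rule. Theorem 1 derives both from the required behavior, whatever process formed the synapses. For $t=\delta n$ with $\delta$ fixed, a direct exact memory gives every pattern at least $2t-O(\ln n)$ private neurons. More than $t$ of them have, up to scale, all but $O(\ln n)$ of their weights within any fixed tolerance of the Hebbian values. If acceptance and rejection are separated by a gap of up to $\delta^2n/100$, then for large $n$ every pattern still has more than $t$ private neurons.

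### B. Unstructured Patterns

Among $m$ independent uniformly random patterns, each has a binomial number of private neurons with mean $n2^{-m}$. Let $t^2\ge64n(1+2\ln n)$. By Theorems 1 and 2(a) and Chernoff's bound, a direct exact memory exists with probability tending to 1 if $m\le\log_2(n/t)-2$. It exists with probability tending to 0 if $m\ge\log_2(n/t)+1$. Dense random patterns must therefore be recoded before many of them can be stored in this way.

### C. The Scope of the Model

The theorems concern binary threshold neurons and worst-case errors, and every neuron counts as a coordinate of the pattern. They do not by themselves establish how a brain stores memories. The upper bounds allow arbitrary real weights. The construction for disjoint patterns has symmetric weights among the neurons it uses, while the distributed constructions use asymmetric weights.

## 7. CONCLUSION

For networks with direct recall and exact rejection, the capacity falls from nearly exponential to quasi-polynomial at $t=\log_2n+O(\log\log n)$. At the scale $\sqrt{n\ln n}$, private and nearly Hebbian neurons become necessary. For $\sqrt{n\ln n}\ll t\ll n$, one SMNN per pattern is an asymptotically optimal organization. Five-step recall avoids localization. We have not determined the constant in the localization threshold, or whether two-step recall already avoids it.
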